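\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prb}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\mathbf e}
\newcommand{\ve}[1]{\left\Vert #1\right\Vert}
\newcommand{\av}[1]{\langle #1\rangle_w}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{How robust is the least-squares autoregressive filter?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Kalman filter has infinite memory, but a filter fitted to data has a finite length $r$. Suppose that some filter of length $r$ has worst-case ($\cH_\infty$) prediction error $\delta<1$, in units of the noise. How large can the worst-case error of the least-squares filter be, given unlimited data? We show that it is of order $r^\gamma-1$, where $\sin\pi\gamma=\delta$. For a system with $d$ hidden states the error is $O(d^\gamma)$ at every length, however slowly the Kalman filter decays, and this is also sharp. We find the exact exponent under the gain assumptions of Lee and Zhang as well; it increases with the signal-to-noise ratio of the training data. Finally, averaging the least-squares filters of different lengths reduces the error to order $\delta+\min\{1,\delta^2\log r\}$, which is optimal among all methods that use a fixed number of covariances.
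\end{abstract}

\section{Introduction}

The standard way to predict an unknown linear dynamical system (LDS) is to regress the next output on the last $r$ inputs and outputs. This minimizes the error on signals that resemble the training data. A predictor used for control will meet other signals, so one would like its error to be small for every input, that is, in $\cH_\infty$ norm.

Lee and Zhang \cite{LZ19} posed this robust learning problem for autoregressive filters. They were concerned that least squares would lose a factor of $\sqrt r$, and designed an algorithm with an $L^\infty$ objective instead. Their concern was sampling error, which vanishes as the data grow. We study the error that remains in the limit because the true filter is longer than the fitted one. This error can grow as a power of $r$, and we determine the power.

\subsection{Background}

Our question is the following: \emph{if a robust filter of length $r$ exists, how robust is the one that least squares finds?}

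For regression on white inputs alone, the answer is classical. Least squares truncates the impulse response, and by Landau's theorem \cite{Lan13} truncation is within a factor $\frac1\pi\log r+O(1)$ of the best approximation in $\cH_\infty$. However, as \cite{LZ19} emphasize, process noise forces one to regress on the outputs too. The geometry of the regression then depends on the unknown system, including the part of it that the filter cannot represent, and Landau's theorem no longer applies.

\subsection{Our results}

Let $\delta<1$ be the $\cH_\infty$ error of some filter of length $r$, and let $\gamma=\frac1\pi\arcsin\delta$. For systems with bounded condition number, we prove that least squares has error $O(r^\gamma-1)$, and also error $O(d^\gamma)$ if the system has $d$ states (Theorem~\ref{t:upper}). Both bounds are attained by explicit systems that have only observation noise, and for which a filter of length \emph{one} has error at most $\delta$ (Theorem~\ref{t:lower}). Regressing on the outputs therefore turns Landau's logarithm into a power.

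In the setting of \cite{LZ19}, where the true filter has output gain at most $\rho<1$ and input gain at most $\lambda$ in units of the noise, the exact exponent is given by
\[
\cos^2\pi\gamma=\frac{1-\rho^2}{1+\lambda^2}
\]
(Theorem~\ref{t:gain}). We also show that averaging over filter lengths removes the growth, and that this repair is optimal in a precise sense (Theorem~\ref{t:avg}).

\subsection{Related work}

\paragraph{Learning filters.}
Finite-sample $\cH_\infty$ bounds are given in \cite{TBPR17} for finite impulse responses and in \cite{LZ19} for autoregressive filters. The asymptotic theory of long autoregressions with inputs is in \cite{LW92}. These works take $r$ large enough for the tail of the true filter to be negligible. Lee \cite{Lee20} obtains rates that depend on the state dimension rather than the memory length, but in $\cH_2$ norm.

\paragraph{Finite and infinite predictors.}
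Baxter's inequality \cite{Bax62} bounds the $\ell_1$ distance between the finite and infinite predictors by the $\ell_1$ tail of the latter; see \cite{IKP18} for a multivariate, long-memory version. The constant, and the length from which the inequality holds, depend on the process. Moreover, an $\ell_1$ tail can be much larger than an $\cH_\infty$ approximation error. Our bounds hold at every length and are uniform over classes of systems.

\paragraph{Growth of orthogonal polynomials.}
Without inputs, the least-squares filter is a reversed orthogonal polynomial for the spectral density $w$ of the output, and bounding it in $\cH_\infty$ is Steklov's problem. If $w$ is normalized and bounded below, the worst case is $\sqrt r$ \cite{ADT16}. The closest work to ours is Denisov's \cite{Den18}, which includes an upper bound due to Nazarov. For $1\le w\le1+\epsilon$, it places the worst case between $r^{c\epsilon}$ and $r^{C\epsilon}$, with different constants $c$ and $C$. Muckenhoupt weights are treated in \cite{AAD19}. These results bound the size of a scalar filter. They do not compare its error with the best achievable error or use the state dimension.

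\paragraph{Techniques.}
Expressing finite predictors through Hankel operators is classical \cite{GC79,IK06}, and the conservation law in Section~\ref{s:avg} comes from \cite{AAK68}. Our observation is that the error of \emph{any} competing filter provides a symbol for this operator, so that different competitors can be used at different scales. The sector argument is in the spirit of \cite{HS60}. Given our reduction, Nazarov's contraction argument and the norm of the Riesz projection \cite{HV00} would yield $r^{\gamma+o(1)}$; the sector argument gives the endpoint and combines with the bound in terms of $d$. Building examples from Fej\'er means of $(1-z)^{-\gamma}$ and their reflections is an idea from \cite{ADT16,Den18}.

\section{Problem setting and preliminaries}

We write $z$ for the delay, which is $z^{-1}$ in \cite{LZ19}. Thus $\cH_p$ is the Hardy space of the unit disk. Integrals over the circle are normalized, $|\cdot|$ is the Euclidean or operator norm, and $\dagger$ is the conjugate transpose. The \emph{modes} of a function on the circle are the indices of its nonzero Fourier coefficients. Let $\cP_r$ be the space of $\mathbb C^2$-valued polynomials of degree at most $r$.

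\subsection{Problem statement}

As in \cite{LZ19}, the data follow the model
\[
y(t+1)=g^**x(t)+h^**y(t)+\eta(t+1),\qquad \eta(t)\sim N(0,\sigma^2)\text{ i.i.d.},
\]
with real filters $g^*,h^*$. Let $G^*(z)=\sum_{k\ge0}g^*(k)z^k$, define $H^*$ likewise, and put $A=1-zH^*$. We assume that $G^*,H^*,1/A\in\cH_\infty$. This is weaker than the assumption $\ve{G^*}_\infty<\infty$, $\ve{H^*}_\infty<1$ of \cite{LZ19}. The training input is Gaussian white noise, independent of $\eta$. We choose units for $x$ and $y$ in which it has variance $1$ and $\sigma=1$.

A filter $(G,H)$ predicts $y(t+1)$ by $g*x(t)+h*y(t)$. It has \emph{length} $r$ if $G$ and $H$ are polynomials of degree less than $r$. We identify it with the vector $u$ below, and define
\begin{equation}\label{e:S}
u=\begin{pmatrix}-zG\\1-zH\end{pmatrix},\qquad
\e=\begin{pmatrix}0\\1\end{pmatrix},\qquad
S=\begin{pmatrix}1&zG^*/A\\0&1/A\end{pmatrix},\qquad
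\kappa=\ve S_\infty\ve{S^{-1}}_\infty .
\end{equation}
The filters of length $r$ are the real $u\in\cP_r$ with $u(0)=\e$, and the true filter is $S^{-1}\e$. The difference between the predictions of $u$ and of the true filter is $E_{u,1}x+E_{u,2}\eta$, where
\begin{equation}\label{e:E}
E_u:=\e-Su=z\begin{pmatrix}(G-G^*)+z(H-H^*)G^*/A\\(H-H^*)/A\end{pmatrix}.
\end{equation}
We call $\ve{E_u}_\infty$ the \emph{robust error} of $u$. It is the $\ell_2$ gain from $(x,\eta)$ to the prediction error. It dominates the two quantities $\ve{E_{u,1}}_\infty$ and $\ve{E_{u,2}}_2$ in \cite[Lemma 2.4]{LZ19}. We write $E_q=\e-Sq$ for arbitrary $q\in\cP_r$ as well.

On the training distribution, the mean square residual of a filter $u$ is $\ve{Su}_2^2=1+\ve{E_u}_2^2$. The \emph{least-squares filter} $u_r$ minimizes this over filters of length $r$. It is the unique such filter satisfying the normal equations:
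\begin{equation}\label{e:normal}
Wu_r\text{ has no modes in }\{1,\dots,r\},\qquad W:=S^\dagger S .
\end{equation}
By the ergodic theorem, ordinary least squares on a stationary rollout converges almost surely to $u_r$. We write $\mu=\ve{E_{u_r}}_2^2$ for its excess mean square error.

\begin{prb}\label{p:main}
Suppose that some filter of length $r$ has robust error at most $\delta$. How large can $\ve{E_{u_r}}_\infty$ be?
\end{prb}

\subsection{Connection to the Kalman filter}

We say that the system \emph{has $d$ states} if $(g^*(k),h^*(k))=\mathsf C\mathsf A^k\mathsf B$ for some $d\times d$ matrix $\mathsf A$, with $d\ge1$. We set $d=\infty$ if there is no such representation. The steady-state Kalman filter of an LDS with hidden dimension $d$ has this form \cite[Section 2.2]{LZ19}. The dimension enters our upper bounds only through the following estimate, which does not involve the spectral radius of $\mathsf A$.

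\begin{lem}\label{l:dim}
If the system has $d$ states, then $\mu\le\kappa^2d/r$.
\end{lem}
\begin{proof}
Write $S^{-1}\e=\sum_kv_kz^k$. The block Hankel matrix $(v_{i+j+1})_{i,j\ge0}$ has rank at most $d$ and norm at most $\ve{S^{-1}}_\infty$. Its squared Frobenius norm therefore satisfies $\sum_kk|v_k|^2\le d\ve{S^{-1}}_\infty^2$. Comparing $u_r$ with the filter $\sum_{k\le r}v_kz^k$ gives $\mu\le\ve S_\infty^2\sum_{k>r}|v_k|^2\le\kappa^2d/r$.
\end{proof}

\subsection{Preliminaries on Hardy spaces}

Let $\Pi$ be the orthogonal projection onto the nonnegative modes. For $|w|<1$, denote the Poisson average of $f$ by
\[
\av f=\int f(z)\frac{1-|w|^2}{|z-w|^2}.
\]
The kernel is at most $2/(1-|w|)$, and $\av f=f(w)$ for $f\in\cH_1$. The following estimates are standard.

\begin{lem}\label{l:local}
Let $f=f_0-\Pi k$, where $f_0$ is a constant vector and $k\in L^2$. Then
\[
(1-|w|)\,|f'(w)|\le\av{|k|},\qquad
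\av{|f|^2}-|f(w)|^2=\av{|f-f(w)|^2}\le\av{|k|^2}.
\]
\end{lem}
\begin{proof}
The first bound follows from $f'(w)=-\int\bar z\,k(z)(1-w\bar z)^{-2}$. For the second, $j=k+f-f(w)$ has only nonpositive modes. Hence $j^\dagger(f-f(w))$ belongs to $\cH_1$ and vanishes at $w$, so that $\av{|k|^2}=\av{|j|^2}+\av{|f-f(w)|^2}$.
\end{proof}

We also use two factorization theorems. A positive definite matrix function $W$ with $W^{\pm1}\in L^\infty$ can be written as $TT^\dagger$ with $T^{\pm1}\in\cH_\infty$ \cite{WM57}. By the Fej\'er--Riesz theorem, an even, strictly positive trigonometric polynomial of degree $n$ equals $|f|^2$ for a real polynomial $f$ of degree $n$ with $f(0)>0$ and no zeros in the closed disk. We call $f$ its \emph{outer factor}.

\section{Main theorems}

Fix $\delta_0<1$. Throughout, $0<\delta\le\delta_0$ and
\[
\gamma=\frac1\pi\arcsin\delta .
\]
Unless stated otherwise, $C$ denotes a positive constant that depends only on $\delta_0$ and may change from line to line.

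\begin{thm}[Robustness of least squares]\label{t:upper}
Suppose that $\ve{E_q}_\infty\le\delta$ for some $q\in\cP_r$, for instance for some filter of length $r$. Then
\[
\ve{E_{u_r}}_\infty\le C\big((2+\kappa M)^\gamma-1\big),\qquad\text{where}\quad
M=r\min\Big\{1,\frac\mu{\delta^2}\Big\}\le\min\Big\{r,\frac{\kappa^2d}{\delta^2}\Big\}.
\]
\end{thm}

The condition number appears only inside the power. When $\delta\log(2+\kappa M)\le1$, the bound is $C\delta\log(2+\kappa M)$. The matching lower bound holds already for the response to the input.

\begin{thm}[Sharpness]\label{t:lower}
For every $r\ge3$ there is a system with $H^*=0$, $\ve{G^*}_\infty\le\tan\pi\gamma$ and at most $2r$ states, for which the length-one filter $(G,H)=(0,\delta^2)$ has robust error at most $\delta$, but
\[
\ve{E_{u_r,1}}_\infty\ge(r^\gamma-1)/C .
\]
\end{thm}

These systems have $\kappa\le C$, so the two theorems answer Problem~\ref{p:main} under any sufficiently large fixed bound on $\kappa$. At length $r$ the worst case is $\Theta(r^\gamma-1)$, uniformly in $\delta$. For fixed $\delta$, the worst case over all lengths and all systems with $d$ states is $\Theta(d^\gamma)$. If $\delta$ varies with $n$, the worst case over $\min\{r,d\}\le n$ tends to zero if and only if $\delta\log n\to0$. By contrast, regressing on the inputs alone has robust error $O(\delta\log r)$ on the systems of Theorem~\ref{t:lower}, by Landau's theorem.

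The next result does not assume that a good short filter exists.

\begin{thm}[Exact exponent under gain bounds]\label{t:gain}
Let $\lambda>0$ and $0\le\rho<1$, and set $\delta^2=(\lambda^2+\rho^2)/(1+\lambda^2)$. There is $C=C(\lambda,\rho)$ such that every system with $\ve{G^*}_\infty\le\lambda$ and $\ve{H^*}_\infty\le\rho$ satisfies
\[
\ve{E_{u_r}}_\infty\le C\min\{r,d\}^\gamma\qquad\text{for all }r\ge1.
\]
For every $r\ge3$, some such system with $r+1$ states has $\ve{E_{u_r,1}}_\infty\ge r^\gamma/C$.
\end{thm}

In the original units, with training input of variance $\nu^2$, the parameter $\lambda$ bounds $\nu\ve{G^*}_\infty/\sigma$. Stronger excitation thus \emph{raises} the exponent. The exponent tends to $\frac12$ as $\lambda\to\infty$ or $\rho\to1$.

Our last result concerns the de la Vall\'ee Poussin mean $u^{\rm av}=\frac1r\sum_{n=r}^{2r-1}u_n$. This is a filter of length less than $2r$. By convexity, its mean square error is at most that of $u_r$.

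\begin{thm}[Averaging over lengths]\label{t:avg}
Let $r\ge2$ and $\Delta=\delta+\min\{1,\delta^2\log r\}$.
\begin{enumerate}
\item If some filter of length $r$ has robust error at most $\delta$, then $u^{\rm av}$ has robust error at most $C\kappa\Delta$.
\item Let $\delta\le\frac12$ and $L\in\mathbb N$. There are two systems with $\kappa\le4$, possibly with different noise variances, whose covariances of $(x,y)$ agree up to lag $L$. Each admits a filter of length $r$ with robust error at most $\delta$, but every filter $(G,H)\in\cH_\infty\times\cH_\infty$ has robust error at least $\Delta/C$ on one of them.
\end{enumerate}
\end{thm}

\section{Proof sketch}

The proof of Theorem~\ref{t:upper} has four steps. The Poisson average at a point $w$ with $|w|=1-s$ looks at a band of frequencies of width $s$. We follow the error from $s=1$ down to $s\approx1/(\kappa r)$.

\paragraph{Step 1 (Reduction):} The error of $u_r$ is controlled by an analytic function $Y$. Each competitor $q$ gives an equation $Y=Y_0-\Pi(\Psi\overline Y)$ for the same $Y$, with $|\Psi|=|E_q|$.

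\paragraph{Step 2 (Wide bands):} Using $u_r$ itself as the competitor, we show that $Y$ moves by only $O(\delta)$ while $s\ge\mu/\delta^2$. This is how $d$ comes to replace $r$.

\paragraph{Step 3 (Narrow bands):} Using the robust competitor, we find an analytic function comparable to $|Y|^2$ whose values lie in a sector of half-angle $\arcsin\delta$. The Schwarz lemma limits the growth of $Y$ to $s^{-\gamma}$.

\paragraph{Step 4 (Return to the circle):} Since $u_r-q$ is a polynomial of degree $r$, nothing further happens on bands narrower than $1/(\kappa r)$.

\medskip
For the lower bounds, we choose a polynomial that grows at the extremal rate and construct a system whose normal equations it solves exactly. For averaging, we use an orthogonality relation between the functions $Y$ belonging to different lengths.

\section{Proof}

\subsection{Reduction}

Factor $W=TT^\dagger$ with $T^{\pm1}\in\cH_\infty$. Then $U=(S^\dagger)^{-1}T$ is unitary on the circle, and $S^\dagger U=T$. By \eqref{e:normal}, $Wu_n=\alpha+z^{n+1}\beta$ with $\bar\alpha,\beta\in\cH_2$. Define
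\[
a=(S^\dagger)^{-1}\alpha,\qquad b=T^{-1}\beta,\qquad
Y=\begin{pmatrix}\bar a\\b\end{pmatrix}\in\cH_2,\qquad Y_0=\begin{pmatrix}\e\\0\end{pmatrix}.
\]
Then $Su_n=a+z^{n+1}Ub$, so on the circle
\begin{equation}\label{e:EY}
|E_{u_n}|\le|a-\e|+|b|\le\sqrt2\,|Y-Y_0|.
\end{equation}
Given $q\in\cP_n$, let $Q$ be the matrix with columns $(1,0)^\top$ and $q$. Since $S$ fixes $(1,0)^\top$,
\begin{equation}\label{e:Q}
I-SQ=E_q\e^\top .
\end{equation}

\begin{lem}\label{l:eq}
Let $q\in\cP_n$ and $\Phi=z^{n+1}(I-SQ)^\dagger U$. Then $|\Phi|=|E_q|$ on the circle, and
\begin{equation}\label{e:ab}
a+\Phi b\in\e+z\cH_2,\qquad \overline{b+\Phi^\dagger a}\in z\cH_2 .
\end{equation}
Consequently
\begin{equation}\label{e:Y}
Y=Y_0-\Pi(\Psi\overline Y),\qquad\text{where}\quad
\Psi=\begin{pmatrix}0&\overline\Phi\\\Phi^\dagger&0\end{pmatrix},\quad|\Psi|=|E_q|.
\end{equation}
\end{lem}
\begin{proof}
The statements about norms follow from \eqref{e:Q}. We have $\Phi=z^{n+1}U-z^{n+1}Q^\dagger T$. Together with $Su_n=a+z^{n+1}Ub$ and $U^\dagger S=T^\dagger$, this gives
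\[
a+\Phi b=Su_n-z^{n+1}Q^\dagger Tb,\qquad
b+\Phi^\dagger a=z^{-n-1}T^\dagger(u_n-Qa).
\]
The first expression is in $\e+z\cH_2$, because $(Su_n)(0)=\e$ and $z^nQ^\dagger$ is a polynomial. The second has only negative modes, because $T^\dagger(u_n-Qa)$ has no modes above $n$. Equation \eqref{e:Y} restates \eqref{e:ab}.
\end{proof}

Now take $n=r$ and let $q$ be as in Theorem~\ref{t:upper}. We may assume $\mu>0$. Equation \eqref{e:Y} gives $\ve{Y-Y_0}_2\le\delta\ve Y_2$, so
\begin{equation}\label{e:start}
\ve Y_2\le\frac1{1-\delta},\qquad|Y(0)-Y_0|\le C\delta .
\end{equation}
Let $N(w)=\av{|Y|^2}^{1/2}$, which is positive since $Y\ne0$. Lemma~\ref{l:local} gives
\begin{equation}\label{e:N}
(1-|w|)|Y'(w)|\le\delta N(w),\qquad
\av{|Y-Y(w)|^2}^{1/2}\le\delta N(w),\qquad
N(w)\le\frac{|Y(w)|}{\sqrt{1-\delta^2}}.
\end{equation}
In the next two steps, $w=(1-s)\zeta$ moves along a radius, with $|\zeta|=1$. We put $s_0=\min\{1,\mu/\delta^2\}=M/r$.

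\subsection{Wide bands}

The function $Y$ does not depend on the competitor, so \eqref{e:Y} also holds with $u_r$ in place of $q$. By Lemma~\ref{l:local}, Cauchy--Schwarz and the last bound in \eqref{e:N},
\[
s|Y'(w)|\le\av{|E_{u_r}|\,|Y|}\le\sqrt{2\mu/s}\;N(w)\le C\sqrt{\mu/s}\;|Y(w)|.
\]
Since $\int_{s_0}^1\sqrt\mu\,s^{-3/2}\,ds\le2\delta$, Gr\"onwall's inequality and \eqref{e:start} give $|Y(w)|\le C$ for $s\ge s_0$. Integrating the bound on $Y'$ then yields
\begin{equation}\label{e:wide}
N(w)\le C,\qquad|Y(w)-Y_0|\le C\delta\qquad(s_0\le s\le1).
\end{equation}

\subsection{Narrow bands}

Return to the competitor $q$. By \eqref{e:Y}, $Y+\Psi\overline Y$ has only nonpositive modes. Hence
\[
F=(Y+\Psi\overline Y)^\dagger Y\in\cH_1 .
\]
On the circle, $\big|F-|Y|^2\big|\le\delta|Y|^2$. Taking Poisson averages gives
\[
|F(w)-N(w)^2|\le\delta N(w)^2 .
\]
Thus $F$ has no zeros, $|F|$ is comparable to $N^2$, and $|\arg F|\le\arcsin\delta=\pi\gamma$ in the disk. The function $F^{1/(2\gamma)}$ has nonnegative real part, so the Schwarz--Pick lemma gives $|F'(w)/F(w)|\le4\gamma/(1-|w|^2)$. Integrating along the radius, we get $|F(w)|\le(2s_0/s)^{2\gamma}|F((1-s_0)\zeta)|$ for $s\le s_0$. By \eqref{e:wide},
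\[
N(w)\le C(s_0/s)^\gamma\qquad(0<s\le s_0).
\]
Insert this in the first two bounds of \eqref{e:N}. For $s\le s_0$,
\[
\av{|Y-Y_0|}\le\delta N(w)+|Y(w)-Y_0|
\le C\delta\Big(\frac{s_0}s\Big)^\gamma+C\delta\int_s^{s_0}\Big(\frac{s_0}t\Big)^\gamma\frac{dt}t
\le C\delta+C\Big(\Big(\frac{s_0}s\Big)^\gamma-1\Big),
\]
where we used $\delta\le\pi\gamma$. For $s\ge s_0$ the left side is at most $C\delta$, by \eqref{e:N} and \eqref{e:wide}. Since $\delta\le C(2^\gamma-1)$, we conclude from \eqref{e:EY} that
\begin{equation}\label{e:all}
\av{|E_{u_r}|}+\delta\le C\big((2+s_0/s)^\gamma-1\big)\qquad(0<s\le1).
\end{equation}

\subsection{Return to the circle}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
By \eqref{e:Q}, $SQ$ and its inverse have $\cH_\infty$ norm at most $C$. Hence $Q^{-1}\in\cH_\infty$ and $\ve Q_\infty\ve{Q^{-1}}_\infty\le C\kappa$. Let
\[
f=Q^{-1}(q-u_r)=(SQ)^{-1}(E_{u_r}-E_q).
\]
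Both $Q$ and $Qf$ are polynomials of degree at most $r$, and $f'=Q^{-1}\big((Qf)'-Q'f\big)$. Bernstein's inequality gives $\ve{f'}_\infty\le C_1\kappa r\ve f_\infty$ for some $C_1=C_1(\delta_0)\ge1$. With $s=1/(2C_1\kappa r)$, it follows that
\[
\ve f_\infty\le2\max_{|w|=1-s}|f(w)|\le C\max_{|w|=1-s}\big(\av{|E_{u_r}|}+\delta\big).
\]
Now $\ve{E_{u_r}}_\infty\le\delta+2\ve f_\infty$ and $s_0/s=2C_1\kappa M$, so \eqref{e:all} gives the theorem with $2C_1\kappa M$ in place of $\kappa M$. The factor $2C_1$ can be absorbed into $C$. Indeed, for $t\ge2$ and $B\ge1$,
\[
(Bt)^\gamma-1=B^\gamma(t^\gamma-1)+(B^\gamma-1)\le C_B(t^\gamma-1)
\]
uniformly in $0<\gamma<\frac12$. The bound on $M$ is Lemma~\ref{l:dim}.
\end{proof}

\subsection{Extremal systems}

In this subsection $r\ge3$, $m=\lfloor(r-1)/2\rfloor$ and $c=\cos\pi\gamma=\sqrt{1-\delta^2}$.

\begin{lem}\label{l:p}
There are an absolute constant $K>0$ and a real polynomial $p$ of degree at most $m$, with $p(0)=0$, such that $D=cp-\bar p$ and $p$ satisfy, on the circle,
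\[
|D|^2\le\delta^2(|p|^2+K),\qquad|p|\le K|1-z|^{-\gamma},\qquad p(1)\ge(r^\gamma-1)/16 .
\]
In particular, $\ve p_2\le C$ and $|1-z|\,|D|\le4K$.
\end{lem}
\begin{proof}
Let $p$ be the Fej\'er mean of degree $m$ of $p_\infty=\frac12\big((1-z)^{-\gamma}-(1-z)^\gamma\big)$. Put $\theta=\pi\gamma/2$. On the circle, write $(1-z)^{-\gamma}=Re^{i\varphi}$ with $R>0$ and $|\varphi|\le\theta$. Let $R_\pm$ be the Fej\'er means of $R^{\pm1}$. We claim that
\begin{equation}\label{e:R}
R_\pm(z)=O(\ell^{\mp\gamma}),\qquad\ell=|1-z|+1/m,
\end{equation}
with absolute constants. The Fej\'er kernel at $z\bar\zeta$ is $O\big(m/(1+m|z-\zeta|)^2\big)$. For $R_-$, use $|1-\zeta|^\gamma\le|1-z|^\gamma+|z-\zeta|^\gamma$ and $\gamma<\frac12$. For $R_+$, the kernel is $O(1/\ell)$ on the arc $|1-\zeta|<\ell/2$, and $R\le(2/\ell)^\gamma$ off that arc. This proves \eqref{e:R}. The bound on $|p|$ follows from $|p|\le\frac12(R_++R_-)$.

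Next, since $c=\cos2\theta$, expanding in real and imaginary parts gives
\[
|D|^2-\delta^2|p|^2=c\cdot2\Im(e^{i\theta}p)\cdot2\Im(e^{-i\theta}p).
\]
Also $0\le\sin(\theta\pm\varphi)\le\delta$, and
\begin{align*}
2\Im(e^{i\theta}p_\infty)&=R\sin(\theta+\varphi)-R^{-1}\sin(\theta-\varphi),\\
2\Im(e^{-i\theta}p_\infty)&=R^{-1}\sin(\theta+\varphi)-R\sin(\theta-\varphi).
\end{align*}
The Fej\'er kernel is nonnegative, so $2\Im(e^{i\theta}p)\in[-\delta R_-,\delta R_+]$ and $2\Im(e^{-i\theta}p)\in[-\delta R_+,\delta R_-]$. Their product is at most $\delta^2R_+R_-=O(\delta^2)$, which proves the bound on $D$.

Finally, the Fej\'er mean of $(1-z)^{\mp\gamma}$ at $z=1$ is $\frac1{m+1}$ times the coefficient of $z^m$ in $(1-z)^{\mp\gamma-2}$. This equals $\prod_{k=2}^{m+1}(1\pm\gamma/k)$. Using $1+\gamma/k\ge(1+1/k)^\gamma$, then $1+m/2\ge(r+7)/8$ and the concavity of $t^\gamma$, we obtain
\[
2p(1)\ge(1+m/2)^\gamma-1\ge(r^\gamma-1)/8 .\qedhere
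\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $K'=K+16K^2/c^2$. By Lemma~\ref{l:p}, the even trigonometric polynomial $|p|^2+K'-|D|^2$ is strictly positive. Let $f$ be its outer factor. Then $\deg f\le2m<r$ and $f(0)\le\ve f_2\le C$. Define the system by
\[
H^*=0,\qquad zG^*=P:=z^rD/f .
\]
The numerator $z^rD$ has modes in $[r-m,r+m]$. So $P$ is a stable real rational function with $P(0)=0$, and the system has at most $2r$ states.

\emph{The competitor.} By Lemma~\ref{l:p} and the identity $|1-\delta^2z|^2=c^4+\delta^2|1-z|^2$,
\[
|f|^2\ge\frac{c^2}{\delta^2}|D|^2+\frac{|1-z|^2|D|^2}{c^2}=\frac{|D|^2\,|1-\delta^2z|^2}{\delta^2c^2}.
\]
Hence $|P|\,|1-\delta^2z|\le\delta c$, and in particular $|P|\le\delta/c=\tan\pi\gamma$. For $q=(0,1-\delta^2z)^\top$ we get
\[
|E_q|^2=|P|^2|1-\delta^2z|^2+\delta^4\le\delta^2c^2+\delta^4=\delta^2 .
\]

\emph{The least-squares filter.} The vector $u=(z^r\bar p,\,f)^\top/f(0)$ is a filter of length $r$. From $\bar p+D=cp$ and $cp\overline D+|f|^2=c\bar p^2+K'$ we find
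\[
Su=\frac1{f(0)}\begin{pmatrix}cz^rp\\f\end{pmatrix},\qquad
Wu=\frac1{f(0)}\begin{pmatrix}cz^rp\\(c\bar p^2+K')/\bar f\end{pmatrix}.
\]
The first entry of $Wu$ has only modes above $r$, and the second has only nonpositive modes. So $u=u_r$ by \eqref{e:normal}, and $|E_{u_r,1}(1)|=cp(1)/f(0)\ge(r^\gamma-1)/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gain}]
Here $c^2=(1-\rho^2)/(1+\lambda^2)$, and constants may depend on $\lambda$ and $\rho$. In particular $\kappa\le C$.

\emph{Upper bound.} Take the constant polynomial $q=c^2\e$. The assumption $|A-1|\le\rho$ says that $|A|^2\le2\Re A-1+\rho^2$. Therefore
\[
|A|^2|E_q|^2\le c^4\lambda^2+|A-c^2|^2=|A|^2-c^2(2\Re A-1+\rho^2)\le\delta^2|A|^2,
\]
and Theorem~\ref{t:upper} applies.

\emph{Lower bound.} Let $f$ now be the outer factor of $|p|^2+2K$, so that $\deg f\le m$ and $f(0)\le C$. Put $\omega_0=z^rD/(\delta f)$. This function is analytic with real coefficients, is divisible by $z^{r-m}$, and has $\ve{\omega_0}_\infty<1$.

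There is a real Blaschke product $\omega$ of degree $r+1$ with $\omega\equiv\omega_0\pmod{z^{r+1}}$ and $\omega(1)=1$. To obtain it, keep the first $r+1$ Schur parameters of $\omega_0$ and set the next one to $1$, as in Carath\'eodory's theorem \cite[Chapter I]{Gar07}. Each inverse Schur step $k\mapsto(t+zk)/(1+tzk)$ has real $t\in(-1,1)$, and so preserves the value $1$ at $z=1$. Define a system with $r+1$ states by
\[
zG^*=\lambda\omega,\qquad zH^*=\rho\omega .
\]
Since $|\omega|=1$ on the circle, $W_{11}=1$, $W_{12}=\lambda\omega/(1-\rho\omega)$ and $W_{22}=c^{-2}\sum_{k\in\mathbb Z}\rho^{|k|}\omega^k$. Let $\Lambda=\operatorname{diag}(1,c)$ and $v=(c\lambda,\rho)^\top/\delta$, which is a unit vector. Because $2(r-m)>r$, the function $\omega^2$ is divisible by $z^{r+1}$. Hence $\Lambda W\Lambda$ has the same Fourier coefficients in $[-r,r]$ as
\[
\widetilde W=I+\delta\,(\omega_0\,v\e^\top+\bar\omega_0\,\e v^\top).
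\]
Only these coefficients enter \eqref{e:normal}. For $\tilde u=f\e+z^r\bar p\,v\in\cP_r$, multiplication gives
\[
\widetilde W\tilde u=\big(cz^rp+\rho\,\omega_0z^r\bar p\big)\,v+\Big(\frac{c\bar p^2+2K}{\bar f}+\rho\,\bar\omega_0f\Big)\,\e .
\]
The coefficient of $v$ has only modes above $r$, and the coefficient of $\e$ has only nonpositive modes. Thus $u_r=\Lambda\tilde u/(cf(0))$. At $z=1$, both entries of $u_r$ and both entries of the first row of $S$ are positive. Therefore
\[
|E_{u_r,1}(1)|\ge u_{r,1}(1)=\frac{\lambda\,p(1)}{\delta f(0)}\ge\frac{r^\gamma}C .\qedhere
\]
\end{proof}

\subsection{Averaging}\label{s:avg}

\begin{proof}[Proof of Theorem~\ref{t:avg}, part 1]
Let $q$ be the given filter, and let $\Phi$ be its symbol in Lemma~\ref{l:eq} at length $r$. For $0\le k<r$, let $a_k,b_k$ be the functions $a,b$ at length $r+k$. They satisfy \eqref{e:ab} with symbol $\Phi_k=z^k\Phi$, and $\ve{a_k}_2\le C$ as in \eqref{e:start}. We write $\mathbb E_k$ for the average over $k$, and take $|w|\le1-\frac1{2r}$ throughout.

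\emph{Bounding $b_k$.} On functions with nonpositive modes, define $\Gamma\xi=\Pi(\Phi^\dagger\xi)$, so that $\ve\Gamma\le\delta$. With $\xi_k=z^{-k}a_k$, we have $b_k=-\Gamma\xi_k$. For $l>k$, \eqref{e:ab} gives
\[
\big((I-\Gamma^\dagger\Gamma)\xi_k,\ \xi_l\big)_{L^2}=\big(a_k+\Phi_kb_k,\ z^{k-l}a_l\big)_{L^2}=0 .
\]
Hence $(1-\delta^2)\ve{\sum t_k\xi_k}_2^2\le\sum|t_k|^2\ve{\xi_k}_2^2$ for all $t\in\mathbb C^r$, and so $\ve{\sum t_kb_k}_2\le C\delta|t|$. Evaluation at $w$ has norm at most $\sqrt{2r}$ on $\cH_2$. Maximizing over $t$ in each of the two coordinates gives
\[
\mathbb E_k|b_k(w)|^2\le C\delta^2 .
\]
By \eqref{e:ab}, the real function
\[
|a_k|^2-|b_k|^2=a_k^\dagger(a_k+\Phi_kb_k)-(b_k+\Phi_k^\dagger a_k)^\dagger b_k
\]
belongs to $\cH_1$. It is therefore constant, and the constant is at most $\ve{a_k}_2^2\le C$. Lemma~\ref{l:local} now gives $\av{|b_k|^2}\le|b_k(w)|^2+\delta^2\big(C+\av{|b_k|^2}\big)$. It follows that
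\begin{equation}\label{e:bk}
\mathbb E_k\av{|b_k|^2}\le C\delta^2,\qquad\mathbb E_k\av{|a_k|^2}\le C .
\end{equation}

\emph{Bounding $a_k-\e$.} We have $\bar a_k=\e-\Pi(\overline{\Phi_kb_k})$. By Lemma~\ref{l:local} and \eqref{e:bk}, each of
\[
|\bar a_k(0)-\e|,\qquad(1-|w|)\,|\bar a_k'(w)|,\qquad\av{|\bar a_k-\bar a_k(w)|}
\]
has average at most $C\delta^2$. Integrating along a radius gives $\mathbb E_k\av{|a_k-\e|}\le C\delta^2\log r$. This average is also at most $C$ by \eqref{e:bk}. Thus $\av{|E_{u^{\rm av}}|}\le C\Delta$ by \eqref{e:EY}.

Finally, $q-u^{\rm av}=S^{-1}(E_{u^{\rm av}}-E_q)$ is a polynomial of degree less than $2r$, bounded by $C\ve{S^{-1}}_\infty\Delta$ on $|w|=1-\frac1{2r}$. On the unit circle it is larger by a factor of at most $(1-\frac1{2r})^{-2r}\le4$. Multiplying by $S$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:avg}, part 2]
Both systems have $G^*=0$. We use only the error component $E_{u,2}=1-u_2/A$, which does not depend on the units of $y$. The first system is white noise of variance $1$.

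For the second, let $\tau(t)\in(0,1)$ be the Fej\'er mean of degree $r$ of the indicator of $\{e^{it}:|t|\le\pi/2\}$. Let $\chi$ be the outer factor of $\delta^2\tau$. Let $V$ be the outer factor of $\sigma^2(1+\delta^2\tau)$, with $\sigma$ chosen so that $V(0)=1$. The function $J=z^{L+r+1}\overline V/V$ is inner and vanishes at $0$. Take noise variance $\sigma^2$ and
\[
A=\frac V{1+J\chi}.
\]
Since $\frac45\le|V|^2\le\frac54$ and $|\chi|\le\frac12$, we have $\kappa\le4$. The filter $(0,V)^\top$ has robust error $\ve\chi_\infty\le\delta$. The spectral density of $y$ is
\[
\sigma^2/|A|^2=1+2\sigma^2\Re\big(z^{L+r+1}\chi/V^2\big),
\]
so the covariances agree with those of the first system up to lag $L$.

Suppose that a filter $u$ has robust error at most $\epsilon\le\frac12$ on both systems. Then $|1-u_2|\le\epsilon$ and $|1-u_2/A|\le\epsilon$ in the disk. Taking logarithms that vanish at $0$, we get
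\begin{equation}\label{e:log}
\ve{\log V-\log(1+J\chi)}_\infty=\ve{\log A}_\infty\le4\epsilon .
\end{equation}
We have $\ve{\log(1+J\chi)}_2\ge\frac12\ve\chi_2=\delta/\sqrt8$. The function $\log|V|$ has mean zero and oscillation at most $\delta^2/2$, so $\ve{\log V}_2=\sqrt2\,\ve{\log|V|}_2\le\delta^2/\sqrt8$. Hence \eqref{e:log} gives $\delta\le C\epsilon$. Applying \eqref{e:log} again gives $\ve{\log V}_\infty\le4\epsilon+2\delta\le C\epsilon$.

On the other hand, the formula for the conjugate function gives
\[
\Im\log V(i)=\frac1{4\pi}\int_0^\pi\log\frac{1+\delta^2\tau(\frac\pi2-t)}{1+\delta^2\tau(\frac\pi2+t)}\,\cot\frac t2\,dt .
\]
By the decay of the Fej\'er kernel, $\tau(\frac\pi2-t)\ge\frac34$ and $\tau(\frac\pi2+t)\le\frac14$ for $C/r\le t\le\pi/2$. On this range the logarithm is at least $\delta^2/3$. By Bernstein's inequality it is always $O(\delta^2\min\{1,rt\})$, so the remaining values of $t$ contribute $O(\delta^2)$. Thus $\delta^2\log r\le C(\epsilon+\delta^2)\le C\epsilon$, which proves $\Delta\le C\epsilon$. If instead the robust error exceeds $\frac12$ on one of the systems, the claim holds because $\Delta\le2$.
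\end{proof}

\section{Conclusion and further directions}

Least squares with unlimited data can return a filter far less robust than the best one of the same length. The loss is a power of the length or the state dimension, with exponent $\frac1\pi\arcsin\delta$. It is bias rather than variance, and so it gives a further reason to consider worst-case objectives like that of \cite{LZ19}.

Our extremal systems depend on $r$. This is unavoidable, since for a fixed finite-dimensional system the error tends to zero as $r\to\infty$. They also have $d$ comparable to $r$. This proves that $d^\gamma$ is the right bound over all lengths, but we have not shown that it is attained at every $r\gg d$. We have not determined the best dependence on $\kappa$, or on $\delta_0$ as $\delta_0\to1$.

We assumed white training inputs. Since the exponent in Theorem~\ref{t:gain} increases with the input power, while sampling error should decrease with it, it would be interesting to find the most robust input design for a given number of samples.

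\appendix
\section{Notation}

\begin{center}
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\\hline
$A$ & $1-zH^*$; its reciprocal is the unrolled filter of \cite{LZ19}\\\hline
$S$, $W$, $\kappa$ & The matrix in \eqref{e:S}, $S^\dagger S$, and $\ve S_\infty\ve{S^{-1}}_\infty$\\\hline
$E_u$ & Transfer function $\e-Su$ from $(x,\eta)$ to the prediction error\\\hline
$u_r$, $\mu$ & Least-squares filter of length $r$ and its excess mean square error\\\hline
$\delta$, $\gamma$, $c$ & Bound on a competitor's error, with $\delta=\sin\pi\gamma$ and $c=\cos\pi\gamma$\\\hline
$\Pi$, $\av{\cdot}$ & Projection onto nonnegative modes, and Poisson average at $w$\\\hline
$Y$, $N(w)$ & Solution of \eqref{e:Y}, and $\av{|Y|^2}^{1/2}$\\\hline
\end{tabular}
\end{center}

\end{document}
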